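# The Price of Leaving Zero-Sum: Gradient Complexity of Strongly Monotone Two-Player and Network Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone games are the standard tractable extension of convex-concave minimax problems. We show that they can require polynomially more gradient queries, and we determine how many. Consider a smooth, strongly monotone two-player game with own condition numbers $\kappa_1\ge\kappa_2$, cross condition number $\kappa_{12}$, and normalized near-zero-sum parameter $\delta$. Up to logarithmic factors, we solve it at the known zero-sum rate plus $\sqrt{\kappa_1\min\{\delta,\kappa_{12},\kappa_2\}}$. When the minimum exceeds an absolute constant, this extra term is necessary in high dimension, even for randomized algorithms that see both utilities near every query. The total can reach the $4/3$ power of the zero-sum rate. We also treat any number of players with pairwise interactions on a graph of bounded degree. The deterministic complexity is that of the hardest edge, up to a factor that is polylogarithmic for a fixed number of players and subpolynomial in general.

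## 1 Introduction

Monotone games (Rosen, 1965) can be solved by variational inequality methods, at a cost governed by the worst condition number (Tseng, 1995). Zero-sum games admit much faster methods when the players are conditioned differently or are weakly coupled (Lin et al., 2020; Wang and Li, 2020).

Luo, Stich, and Chatterjee (2025) asked how much of this speed survives outside zero-sum games. They introduced near-zero-sum games and gave an algorithm whose cost grows with the distance from zero-sum. They left three problems open: lower bounds for non-zero-sum classes, fast rates for more than two players, and a single logarithmic dependence on the accuracy. The first is the most basic, since without it one cannot tell whether leaving zero-sum costs anything.

**Our contributions** We address all three problems for strongly monotone games with blockwise smoothness constants.

- *A separation.* Two-player games need $\Omega(\sqrt{\kappa_1\sigma}\log(1/\varepsilon))$ queries in high dimension, where $\sigma=\min\{\delta,\kappa_{12},\kappa_2\}$ is at least an absolute constant (Theorem 3). This can be the $4/3$ power of the zero-sum rate. The hard games are non-quadratic, as Luo et al. anticipated. They are monotone in Rosen's sense, which is broader than the convex-coupling class of that paper.
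- *A matching algorithm.* Up to logarithms of the condition numbers, $\sqrt{\kappa_1\sigma}$ is the only term that must be added to the zero-sum rate (Theorem 2).
- *Many players.* For pairwise interactions on a graph of bounded degree, with arbitrary constants on each player and each edge, an explicit quantity $K$ measures the hardest edge. Then $K^{1+o(1)}\log(1/\varepsilon)$ queries suffice for any number of players, and deterministic algorithms need $\Omega(K\log(1/\varepsilon))$ (Theorem 1 and Corollary 1).

## 2 Definitions, problem classes, and previous results

### 2.1 Basic definitions

Player $i$ chooses $z_i\in X_i$ to maximize $u_i$. Each $X_i$ is a closed convex set with nonempty interior in a Euclidean space. In a *network game*, the players are the vertices of a graph without isolated vertices, and
$$-u_i(z)=f_i(z)=f_{ii}(z_i)+\sum_{j\sim i}f_{ij}(z_i,z_j).$$
All degrees are less than $\Delta$. Every two-player game is a network game with one edge.

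A *gradient query* returns the gradients of all terms at one point of $Z=\prod_iX_i$. For two players it returns $\nabla u_1$ and $\nabla u_2$. Projections are free.

**Notations** The operator of the game is $\mathcal F=(\nabla_if_i)_i$. For two players we write $z=(x,y)$ and use the decomposition of Luo et al. (2025):
$$f_1=g+h,\qquad f_2=g-h,\qquad \mathcal F=\nabla g+(\nabla_xh,-\nabla_yh).$$
The notation $\tilde O$ hides powers of logarithms of the condition numbers, but no dependence on $\varepsilon$.

### 2.2 Problem classes

**Assumption 1 (Strong monotonicity).** There are $\mu_i>0$ such that $\langle\mathcal F(z)-\mathcal F(z'),z-z'\rangle\ge\sum_i\mu_i\|z_i-z_i'\|^2$ on $Z$.

**Assumption 2 (Block smoothness).** Every term $f$ has a Lipschitz gradient. Almost everywhere, $\|\nabla^2_{ii}f\|\le L_i$ and $\|\nabla^2_{ij}f\|\le L_{ij}=L_{ji}$ for all $i\ne j$, where $L_i\ge\mu_i$.

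No individual term needs to be convex. Define
$$\kappa_i=L_i/\mu_i,\qquad \kappa_{ij}=L_{ij}/\sqrt{\mu_i\mu_j}.$$
From now on we rescale each $z_i$ so that $\mu_i=1$, and we measure distances in these coordinates.

**Assumption 3 (Near-zero-sum, two players).** After rescaling, $\nabla g$ is $\delta$-Lipschitz, where $\delta\in[0,\infty]$.

The unique Nash equilibrium $z^*$ is characterized by $\langle\mathcal F(z^*),z-z^*\rangle\ge0$ for all $z\in Z$. Given a starting point $z_0$ and $\varepsilon\le1/2$, call $z$ *$\varepsilon$-accurate* if $\|z-z^*\|^2\le\varepsilon\|z_0-z^*\|^2$. A *halving* is a procedure that at least halves the distance to $z^*$ from any starting point.

### 2.3 Previous results

For bounded degree, variational inequality methods take $O(\max_{i\sim j}\{\kappa_i,\kappa_{ij}\}\log(1/\varepsilon))$ queries (Tseng, 1995).

Luo et al. (2025) consider two $L$-smooth utilities, with $h$ strongly convex-concave with moduli $(\mu,\nu)$, and $g$ jointly convex and $\delta'$-smooth before rescaling. These conditions imply Assumptions 1 and 2. Up to logarithms, including $\log^2(1/\varepsilon)$, their bound is
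$$\frac L{\sqrt{\mu\nu}}+\frac L{\min\{\mu,\nu\}}\min\Big\{1,\sqrt{\delta'/(\mu+\nu)}\Big\}.\tag{1}$$

For zero-sum games with $\kappa_1\ge\kappa_2$, the relevant quantity is
$$K_0=\sqrt{\kappa_1}+\kappa_{12}+\sqrt{\kappa_{12}\sqrt{\kappa_1\kappa_2}}.$$
The method of Wang and Li (2020), applied after balancing the two blocks, takes $\tilde O(K_0\log(1/\varepsilon))$ queries. A recent preprint (arXiv:2612.50851) shows that $\Theta(K_0)$ is the optimal number of coupling gradients for one halving. The only outside complexity result used in our proofs is the following.

**Proposition 1 (Zhang et al., 2022).** Suppose $\sqrt{\kappa_1}+\kappa_{12}$ exceeds an absolute constant and $\varepsilon$ is sufficiently small. Every deterministic algorithm needs $\Omega((\sqrt{\kappa_1}+\kappa_{12})\log(1/\varepsilon))$ gradient queries on some quadratic zero-sum game with these parameters.

### 2.4 The hardest edge

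We will show that the complexity of a network game is governed by
$$K=\max_{i\sim j}\ \max\Big\{\sqrt{\kappa_i},\ \kappa_{ij},\ \sqrt{\kappa_i\min\{\kappa_j,\kappa_{ij}\}}\Big\},\tag{2}$$
where both orientations of each edge are included. On an edge, the last expression is largest in the orientation with $\kappa_i\ge\kappa_j$.

## 3 Algorithm and convergence analysis

### 3.1 Algorithm

Write $\mathcal F=I+\mathcal M$. Then $\mathcal M$ is the operator of a monotone network game. We call this the *normal form*. Within the algorithm, terms and parameters refer to $\mathcal M$. Passing to the normal form at most doubles each $\kappa_i$.

**Partial acceleration** Suppose the variables form two blocks and
$$\mathcal F(x,y)=\big(x+\nabla_x\varphi(x,y),\ y-\nabla_y\varphi(x,y)+\mathcal N(y)\big),\tag{3}$$
where $\varphi$ is convex-concave and $\mathcal N$ is monotone. Fix $r\ge1$, and let $\theta=1/r$ and $\bar x_0=x_0$. At step $t$, define
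$$\varphi_t(x,y)=\varphi((1-\theta)\bar x_{t-1}+\theta x,\ y),$$
$$\mathcal F_t=\big(x+\nabla_x\varphi_t,\ y-\nabla_y\varphi_t+\theta\mathcal N(y)\big)-(1-\theta)\big(x_{t-1},\ y_{t-1}-\nabla_y\varphi(\bar x_{t-1},y_{t-1})\big).$$
Let $(x_t,y_t)$ approximately solve the variational inequality of $\mathcal F_t$, and set $\bar x_t=(1-\theta)\bar x_{t-1}+\theta x_t$.

In the subproblem, the curvature in $x$ is divided by $r^2$, while the cross derivatives and $\mathcal N$ are divided by $r$. With an empty $x$-block and $\varphi=0$, this is the proximal point method, which divides every parameter by $r$. We call that case the *proximal reduction*.

**Edge linearization** Let $\eta=1/(200\Delta^3)$. Suppose $S$ is a set of players such that every edge $\{i,j\}$ with $i\in S$ is of one of two kinds:

- *flat*, if $j\notin S$ and $\kappa_j\le\eta$;
- *weak*, if it is not flat and $\kappa_{ij}\le\eta$.

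Given $\bar z\in Z$, form a surrogate game as follows.

- On each weak edge, replace $f_{ij}$ and $f_{ji}$ by $f_{ij}(z_i,\bar z_j)$ and $f_{ji}(z_j,\bar z_i)$.
- On each flat edge, keep $f_{ij}$ and replace $f_{ji}$ by $-f_{ij}+\langle\gamma_{ij}(\bar z),z_j\rangle$, where $\gamma_{ij}=\nabla_j(f_{ij}+f_{ji})$.

Then move $\bar z$ to an approximate equilibrium of the surrogate and repeat.

**Algorithm description** Call $K\ge1$ *admissible* for parameter bounds $\kappa_i\ge1$ and $\kappa_{ij}$ if it is at least the right side of (2).

> **Algorithm 1** (one halving, given an admissible $K$)
>
> 1. If $K=1$, run projected gradient descent.
> 2. Otherwise let $S=\{i:\kappa_i=K^2\}$ and $r=\min\{K,\ \min_{j\notin S}K^2/\kappa_j\}$.
> 3. Nest the following reductions, outermost first:
>    - the proximal reduction with factor $1/\eta$;
>    - edge linearization for $S$;
>    - partial acceleration of $x=z_S$ with factor $r$;
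>    - the proximal reduction with a large enough factor depending only on $\Delta$.
> 4. Solve the innermost games recursively, with $K/r$ in place of $K$.

### 3.2 Convergence analysis

Constants in this subsection may depend on $\Delta$. Proofs are in Appendix B.1.

**Lemma 1 (Partial acceleration).** In (3), let $\nabla\varphi$ and $\mathcal N$ be $\Lambda$-Lipschitz, with $\Lambda\ge2$. One halving for $\mathcal F$ takes $O(r\log^2(r\Lambda))$ halvings for operators $\mathcal F_t$ and as many evaluations of $\nabla\varphi$ and $\mathcal N$.

**Lemma 2 (Edge linearization).** Let $S$ be as in the definition of edge linearization, and let all parameters be at most $\Lambda$, with $\Lambda\ge2$. One halving takes $O(\log^2\Lambda)$ halvings for surrogates. Twice the operator of each surrogate has the form (3), with $x=z_S$ and $\|\nabla^2_{yy}\varphi\|\le1$.

**Theorem 1 (Network games).** Under Assumptions 1 and 2, suppose the $\kappa_i$ take $p$ distinct values. An $\varepsilon$-accurate point can be found deterministically with
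$$K\,(C\log2K)^{8(p+1)}\log(1/\varepsilon)$$
gradient queries, where $C$ depends only on $\Delta$. For $K\ge16$ and any number of players,
$$K\exp\!\big(O(\sqrt{\log K\log\log K})\big)\log(1/\varepsilon)$$
queries suffice.

**Theorem 2 (Near-zero-sum games).** For two players under Assumptions 1–3, with $\kappa_1\ge\kappa_2$, an $\varepsilon$-accurate point can be found deterministically with
$$\tilde O\Big(\Big(K_0+\sqrt{\kappa_1\min\{\delta,\kappa_{12},\kappa_2\}}\Big)\log\frac1\varepsilon\Big)$$
gradient queries.

**Technical novelty** On a flat edge, $\gamma_{ij}$ may have a very large Lipschitz constant. Monotonicity nevertheless bounds its variation by the curvature of player $i$, which makes linearization contract. Partial acceleration then speeds up the players in $S$, while the others may form an arbitrary monotone network game.

## 4 Lower bound

### 4.1 The hard games

We build a chain of nodes $(x_k,y_k)\in\mathbb R^2$. Consecutive nodes are joined by a path of $m$ springs owned by Player 1, which takes $m$ queries to cross. A drift term makes the equilibrium decay only after about $1/\mu$ nodes, where $\mu$ is the monotonicity modulus.

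A bilinear drift would reveal the next node at once, so we switch it off when the next node is small. Switching destroys monotonicity, and the main task is to restore it without revealing the next node.

**The link** For $(a,d,b)\in\mathbb R^3$, let $\ell=\sqrt{a^2+d^2}$. Fix a smooth $\chi$ that is $0$ on $(-\infty,1/20]$ and $1$ on $[1/10,\infty)$. Define
$$G_0(a,d,b)=4b^2-a\ell,\qquad G(a,d,b)=\min_{t\ge0}G_0(a-t,d,b-t),$$
$$H(a,d,b)=d\,\big(b\chi(b/\ell)-a\big),$$
with $H=0$ when $\ell=0$. The function $H$ is the switched drift, and $G$ restores monotonicity.

**Lemma 3 (Link).** The functions $G$ and $H$ are positively homogeneous of degree two and have Lipschitz gradients. Moreover:

(a) If $|b|\le\ell/20$, then $G-4b^2=-a\ell$ and $H=-da$.

(b) If $a/4<b<a$, then $G(a,0,b)=-\frac43(a-b)^2$ and $\partial_dG(a,0,b)=0$.

(c) There is an absolute $c_0\in(0,1/2]$ such that, at almost every point and for all reals $s,d,s',d'$,
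$$\nabla^2G[v,v]+c_0\nabla^2H[v,v']\ \ge\ \tfrac{c_0}2(s'^2-s^2)-8\big((s-s')^2+d^2+d'^2\big),$$
where $v=(s,d,s')$ and $v'=(d,s,d')$.

**The chain** Fix integers $m\ge1$ and $N\ge3$, and a small $\mu>0$. Put $\vartheta=8\mu/c_0$ and $\rho=1-\vartheta$. Player 1 owns $x_1,\dots,x_N$ and vectors $\xi_1,\dots,\xi_{N-1}\in\mathbb R^{m-1}$. Player 2 owns $y_1,\dots,y_N$. Let
$$s_k=\tfrac12(x_k+y_k),\qquad d_k=\tfrac12(x_k-y_k),$$
$$W(a,\xi,b)=50m\sum_{j=1}^m(q_j-q_{j-1})^2+\frac\mu2\|\xi\|^2,\qquad (q_0,\dots,q_m)=(a,\sqrt m\,\xi,b).$$
The game is
$$g=\sum_{k<N}G(s_k,d_k,s_{k+1})+50\sum_kd_k^2,$$
$$h=\sum_{k<N}\big[c_0H(s_k,d_k,s_{k+1})+W(x_k,\xi_k,x_{k+1})\big]+\frac12\sum_k(\alpha x_k^2-\beta y_k^2)+\frac12x_1^2+\alpha'x_1+\beta'y_1.$$

### 4.2 Complexity analysis

Proofs are in Appendix B.2.

**Lemma 4 (Chain).** For $\mu$ below an absolute constant, $\alpha,\beta,\alpha',\beta'$ can be chosen so that the following hold, with $C$ absolute.

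(a) $\mathcal F$ is $\mu$-strongly monotone. The norms of $\nabla^2g$, $\nabla^2_{xy}h$ and $\nabla^2_{yy}h$ are at most $C$, and $\|\nabla^2_{xx}h\|\le Cm^2$. Here $x$ denotes all of Player 1's coordinates.

(b) Some $\hat z$ with $\hat x_k=\hat y_k=\rho^{k-1}$ and $\|\hat\xi_k\|\le\rho^{k-1}$ satisfies $\|\mathcal F(\hat z)\|\le C\rho^{N-1}$.

Order the coordinates along the chain into *stages*. Node $k$ is stage $(k-1)m+1$, and each coordinate of each $\xi_k$ is a stage of its own.

**Lemma 5 (Hiding).** For every $\tau>0$ there are functions $g^\tau,h^\tau$ and numbers $\Theta_x\in[1,Cm^2]$, $\Theta_y\in[1,C]$ with these properties.

(a) Lemma 4(a) holds for the new game, with a larger absolute constant.

(b) Its operator tends uniformly to $\mathcal F$ as $\tau\to0$.

(c) Let $h^\flat=h^\tau-\frac{\Theta_x}2\|x\|^2+\frac{\Theta_y}2\|y\|^2$. Suppose $t\ge1$ and all coordinates in stages $\ge t$ have magnitude less than $\tau/100$. Then setting stages $>t$ to zero changes neither $g^\tau$ nor $h^\flat$.

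A *local query* returns the germs of $u_1$ and $u_2$ at the query point. In particular, it gives their values and all derivatives that exist there.

**Theorem 3 (Lower bound).** There are absolute constants $c,C_0>0$ with the following property. Let $\kappa_1\ge\kappa_2$, $\sigma=\min\{\delta,\kappa_{12},\kappa_2\}\ge C_0$, and $\varepsilon\le1/100$. Consider any randomized algorithm that makes at most
$$c\sqrt{\kappa_1\sigma}\,\log(1/\varepsilon)$$
local queries. On some two-player game satisfying Assumptions 1–3, its output fails to be $\varepsilon$-accurate with probability at least $9/10$. The strategy sets are Euclidean balls of sufficiently high dimension, centered at the starting point.

**Corollary 1 (The hardest edge).** Fix a graph and its parameters, with $K$ above an absolute constant. For sufficiently small $\varepsilon$, every deterministic algorithm needs $\Omega(K\log(1/\varepsilon))$ gradient queries on some network game satisfying Assumptions 1 and 2.

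*Proof.* Place a hard game on an edge attaining (2), oriented so that $\kappa_i\ge\kappa_j$. Give every other player $k$ the loss $\frac12\|z_k\|^2$. If the third term of (2) is the largest and $\min\{\kappa_j,\kappa_{ij}\}\ge C_0$, use Theorem 3 with $\delta=\infty$. Otherwise $K=O(\sqrt{\kappa_i}+\kappa_{ij})$, and Proposition 1 applies. ∎

## 5 Examples

**Example 1 (The largest gap).** Take $\kappa_1=t^3$ and $\kappa_2=\kappa_{12}=t$. Zero-sum games take $\tilde O(t^{3/2}\log(1/\varepsilon))$ queries. Games with $\delta=t$ need $\Omega(t^2\log(1/\varepsilon))$, although $\delta/\kappa_1\to0$.

The exponent $4/3$ cannot be exceeded. Indeed, $K_0^2\ge\kappa_1$ and $K_0^4\ge\kappa_1\sigma^3$, so $\sqrt{\kappa_1\sigma}\le K_0^{4/3}$.

**Example 2 (Quadratic games).** For unconstrained quadratic two-player games, a constant number of gradient queries gives products with the Jacobian of $\mathcal F$ and with its transpose. Its symmetric part has norm $O(\kappa_1)$, and its skew part has norm at most $\kappa_{12}$. Accelerated splitting therefore takes $\tilde O((\sqrt{\kappa_1}+\kappa_{12})\log(1/\varepsilon))$ queries (Chen et al., 2017; Chen and Wei, 2023). Such games cannot exhibit the separation.

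**Example 3 (One smoothness constant).** If $L_i=L_{ij}=L$, then $K=\max_{i\sim j}L/\sqrt{\mu_i\mu_j}$. A badly conditioned player therefore benefits from having only well-conditioned neighbors. For two players, this removes the second term of (1). The separation becomes visible only when the smoothness constants are distinguished.

## 6 Conclusions, limitations, and future work

For strongly monotone two-player games, leaving zero-sum adds one explicit term to the gradient complexity. For general-sum games on networks of bounded degree, additional players cost only a subpolynomial factor beyond the hardest edge.

There are four limitations.

(a) The upper bounds lose logarithmic or subpolynomial factors, with constants depending on the degree.

(b) With more than two players, interactions must be pairwise, and we do not track a near-zero-sum parameter on each edge.

(c) As in Luo et al. (2025), the algorithm uses derivatives of a utility with respect to other players' actions.

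(d) Theorem 3 is not claimed for the subclass in which $h$ is convex-concave and $g$ is jointly convex. We leave the blockwise complexity of that subclass open.

## Appendix A: Related work

**Algorithms** Linearizing the coupling to obtain zero-sum subproblems is the idea of Luo et al. (2025). We use it directly in the small-$\delta$ case of Theorem 2. The proximal reduction is due to Rockafellar (1976), and freezing weak interactions follows Wang and Li (2020). Partial acceleration combines ideas from Thekumparampil et al. (2019), who accelerate one player of a minimax problem, and Chen et al. (2017), who accelerate a convex term added to a monotone operator.

**Lower bounds** The springs are the usual quadratic chain (Nesterov, 2004). Flattening small coordinates and rotating at random follows Woodworth and Srebro (2016) and Carmon et al. (2020). The closest result is arXiv:2612.50851, which shows that nonlinear coupling is harder than bilinear coupling within zero-sum games. Theorem 3 can exceed its optimal zero-sum rate polynomially.

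**Other structured games** Azizian et al. (2020) study acceleration through the spectrum of the Jacobian. Luo et al. (2026) and Nguyen et al. (2026) study distributed and multiblock saddle problems.

## Appendix B: Proof details

### B.1 Proofs for Section 3

**Proof of Lemma 1.** Let $\hat\varphi$ be $\varphi$ minus its first-order Taylor polynomial at $z^*$. Define
$$(p_t,q_t)=\nabla\hat\varphi(\bar x_t,y_t),\qquad w_t=(x_t,y_t)-z^*,$$
$$B_t=\hat\varphi(\bar x_t,y_t)+\langle q_t,y^*-y_t\rangle,\qquad E_t=\tfrac12\|w_t\|^2+B_t.$$
Concavity and then convexity give $B_t\ge\hat\varphi(\bar x_t,y^*)\ge0$. Also $E_0=O(\Lambda\|w_0\|^2)$.

Suppose $(x_t,y_t)$ solves the variational inequality of $\mathcal F_t-e_t$ for some vector $e_t$. Test that inequality at $z^*$, and add $\theta$ times the inequality of $\mathcal F$ tested at $(x_t,y_t)$. Since $\mathcal N$ is monotone,
$$\langle w_t-(1-\theta)w_{t-1},w_t\rangle+\theta\langle p_t,x_t-x^*\rangle-\langle q_t-(1-\theta)q_{t-1},y_t-y^*\rangle\le\langle e_t,w_t\rangle.\tag{4}$$

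We have $\theta(x_t-x^*)=(1-\theta)(\bar x_t-\bar x_{t-1})+\theta(\bar x_t-x^*)$. Hence convexity gives
$$\theta\langle p_t,x_t-x^*\rangle\ge\hat\varphi(\bar x_t,y_t)-(1-\theta)\hat\varphi(\bar x_{t-1},y_t)-\theta\hat\varphi(x^*,y_t).$$
Concavity gives $\hat\varphi(x^*,y_t)\le0$ and
$$\hat\varphi(\bar x_{t-1},y_t)\le\hat\varphi(\bar x_{t-1},y_{t-1})+\langle q_{t-1},y_t-y_{t-1}\rangle.$$
So the second and third terms of (4) sum to at least $B_t-(1-\theta)B_{t-1}$.

The first term of (4) is at least $\frac{1+\theta}2\|w_t\|^2-\frac{1-\theta}2\|w_{t-1}\|^2$. The right side is at most $\frac\theta2\|w_t\|^2+\frac1{2\theta}\|e_t\|^2$. Therefore
$$E_t\le(1-\theta)E_{t-1}+\frac{\|e_t\|^2}{2\theta}.\tag{5}$$

It remains to control $e_t$. By (5) with $e_t=0$, the exact solution $z^\circ$ of step $t$ is within $2\sqrt{2E_{t-1}}$ of the previous iterate. For any $z'\in Z$, the projection $z=\Pi_Z(z'-\mathcal F_t(z'))$ solves the perturbed inequality with
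$$e_t=\mathcal F_t(z)-\mathcal F_t(z')+z'-z,\qquad \|e_t\|=O(\Lambda^2\|z'-z^\circ\|).$$
Thus $O(\log(r\Lambda))$ halvings from the previous iterate, followed by this projection, ensure $\|e_t\|^2\le\theta^2E_{t-1}$. Then $E_t\le(1-\theta/2)E_{t-1}$, and $O(r\log\Lambda)$ steps suffice. ∎

**Proof of Lemma 2.** Let $x=z_S$, and let $y$ collect the other players. Let $\psi(x,y)$ be the sum of the surrogate losses of the players in $S$. The surrogate operator is
$$\tilde{\mathcal F}=(x+\nabla_x\psi,\ y-\nabla_y\psi+\mathcal N_0(y)),$$
$$(\mathcal N_0(y))_j=\mathcal M_j(\bar x,y)+\sum_{i:\,\{i,j\}\text{ flat}}\big[\gamma_{ij}(\bar z)-\nabla_jf_{ji}(y_j,\bar x_i)\big].$$

Each summand of $\psi$ is some $f_i$ with its weak neighbors fixed, so it is convex in $x_i$. Moreover, $\|\nabla^2_{yy}\psi\|\le\Delta\eta$, and $\mathcal N_0+\Delta\eta I$ is monotone. Thus $2\tilde{\mathcal F}$ has the form (3), with
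$$\varphi=2\psi+\tfrac12\|x\|^2-\tfrac14\|y\|^2,\qquad \mathcal N=2\mathcal N_0+\tfrac12I.\tag{6}$$

Let $\gamma$ stack the vectors $\gamma_{ij}$ over the flat edges, and define
$$V(z)^2=\tfrac12\|z-z^*\|^2+\frac{\|\gamma(z)-\gamma(z^*)\|^2}{8\Delta^2\eta}.$$
We claim that
$$\langle\tilde{\mathcal F}(z)-\tilde{\mathcal F}(z^*),z-z^*\rangle\ge V(z)^2.\tag{7}$$
We prove this for arbitrary points $z,z^*,\bar z$. By continuity they may be taken in the interior. Mollifying each player's variable preserves the hypotheses there, so we may assume that the terms are smooth.

On a flat edge, the principal block for players $i,j$ of the symmetric part of $\nabla\mathcal M$ is positive semidefinite. Its off-diagonal block is $\frac12\nabla_i\gamma_{ij}$, and $\|\nabla^2_{jj}f_j\|\le\Delta\eta$. The Cauchy–Schwarz inequality for this block gives
$$\|\nabla_i\gamma_{ij}\,v\|^2\le4\Delta\eta\,\nabla^2_{ii}f_i[v,v].$$
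The left side depends only on $z_i$ and $z_j$. We may therefore place the weak neighbors of $i$ at $\bar z$, which replaces $\nabla^2_{ii}f_i$ by $\nabla^2_{ii}\psi$.

Put $w=z-z^*$ and $Q=\int_0^1\nabla^2_{xx}\psi(z^*+tw)[w_x,w_x]\,dt$. Integrate along the segment, use $\|\nabla_j\gamma_{ij}\|\le2\eta$, and sum over flat edges:
$$\|\gamma(z)-\gamma(z^*)\|^2\le8\Delta^2\eta\,(Q+\eta\|w\|^2).$$
The left side of (7) is at least $Q+(1-2\Delta\eta)\|w\|^2$, because the cross derivatives of $\psi$ cancel. This proves (7).

By the definition of the surrogate,
$$\|\tilde{\mathcal F}(z^*)-\mathcal F(z^*)\|\le\Delta\eta\|\bar z-z^*\|+\sqrt\Delta\,\|\gamma(\bar z)-\gamma(z^*)\|\le0.21\,V(\bar z).$$
Let $z^+$ be the equilibrium of the surrogate. Adding the two variational inequalities and using (7) gives $V(z^+)^2\le0.21\,V(\bar z)\|z^+-z^*\|$. Hence $V(z^+)\le V(\bar z)/3$.

Finally, $V$ is $O(\Lambda)$-Lipschitz and $\|\bar z-z^+\|\le2V(\bar z)$. So $O(\log\Lambda)$ surrogate halvings halve $V$, and $O(\log\Lambda)$ repetitions halve the distance to $z^*$. ∎

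**Proof of Theorem 1.** The value $2K$ is admissible for the normal form. Consider one level of Algorithm 1, with admissible value $K>1$.

For $i\in S$ and $j\sim i$, admissibility gives $\min\{\kappa_j,\kappa_{ij}\}\le1$. If $\kappa_j=1$, then $j\notin S$. After the first proximal reduction, every edge touching $S$ is therefore flat or weak, and Lemma 2 applies.

The subproblems of partial acceleration are again network games in normal form, on a subgraph. By (6), their terms are obtained as follows:

- terms of $\varphi$ are composed with a map that scales $x$ by $1/r$;
- terms of $\mathcal N$ are divided by $r$;
- linear terms are added.

Since $\|\nabla^2_{yy}\varphi\|\le1$, their parameters are at most a constant times
$$\kappa_i'=K^2/r^2\ \ (i\in S),\qquad \kappa_j'=\max\{1,\kappa_j/r\}\ \ (j\notin S),\qquad \kappa_{ij}'=\kappa_{ij}/r.$$
The last proximal reduction removes this constant.

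We check that $K'=K/r$ is admissible. The choice of $r$ gives $1\le\kappa_i'\le K'^2$ for every player, and clearly $\kappa_{ij}'\le K'$. If $\kappa_i'=1$ or $\kappa_j'=1$, then $\kappa_i'\min\{\kappa_j',\kappa_{ij}'\}\le K'^2$. Otherwise both factors have decreased by a factor of at least $r$, and the same bound follows.

Either $K'=1$, or the players with the largest $\kappa_j$ outside $S$ now have $\kappa_j'=K'^2$. In the second case, the number of distinct values below the threshold decreases. There are thus at most $p+1$ levels.

A query to a subproblem costs $O(\Delta)$ queries to its parent. To evaluate the frozen terms, properly color the graph with $\Delta$ colors. Then query one color class at a time, keeping all other players at $\bar z$.

By Lemmas 1 and 2, each level multiplies the cost by $O(r\log^8(2K))$. The factors $r$ multiply to the initial admissible value. When $K=1$, the operator is $1$-strongly monotone and $O(1)$-Lipschitz, so a halving takes $O(1)$ projected gradient steps. This proves the first bound.

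For the second bound, round every $\kappa_i$ up to a power of $b\ge2$. This multiplies $K$ by at most $b$ and leaves $p\le2+2\log K/\log b$ values. Take $\log b=\sqrt{\log K\log\log K}$. ∎

**Proof of Theorem 2.** If $\delta\ge\min\{\kappa_{12},\kappa_2\}$, use Theorem 1. Assume the opposite.

We first recover the zero-sum rate of Wang and Li in our setting. Take a zero-sum normal form with own parameters $a_1\ge a_2\ge1$ and cross parameter at most $b$, where $b\ge1$. Let
$$r_2=\max\{1,\sqrt b\,(a_2/a_1)^{1/4}\},\qquad r_1=b/r_2\ge1.$$
Apply Lemma 1 with $\mathcal N=0$, first to Player 1 with factor $r_1$ and then to Player 2 with factor $r_2$. The parameters become $a_1/r_1^2$, $a_2/r_2^2$ and $1$. By Theorem 1, one halving costs
$$\tilde O\Big(r_1r_2\Big(1+\frac{\sqrt{a_1}}{r_1}+\frac{\sqrt{a_2}}{r_2}\Big)\Big)=\tilde O\Big(b+\sqrt{a_1}+\sqrt{b\sqrt{a_1a_2}}\Big).\tag{8}$$

Now apply the proximal reduction to the given game with factor $\lambda=\max\{1,8\delta\}\le8\kappa_2$. In each subproblem, the coupling gradient $\nabla g/\lambda$ is $\frac18$-Lipschitz.

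Freeze this gradient at the current point $\bar z$. The result is a $\frac78$-strongly monotone zero-sum operator, whose equilibrium satisfies $\|z^+-z^*\|\le\frac17\|\bar z-z^*\|$. Here $z^*$ solves the subproblem. Two halvings for the frozen operator give one for the subproblem, since $\frac17+\frac14\cdot\frac87<\frac12$.

Twice the frozen operator is a zero-sum normal form with parameters $O(\kappa_1/\lambda)$, $O(\kappa_2/\lambda)$ and $O(\kappa_{12}/\lambda)$. Multiplying (8) by $\tilde O(\lambda)$ gives $\tilde O(K_0+\sqrt{\kappa_1\lambda})$ queries per halving. ∎

### B.2 Proofs for Section 4

**Proof of Lemma 3.** Since $\|\nabla\ell\|\le1$ and $\|\nabla^2\ell\|\le1/\ell$, the gradient of $a\ell$ is $3$-Lipschitz. For a direction $v=(s,d,s')$, almost everywhere,
$$\nabla^2G_0[v,v]\ge8s'^2-3(s^2+d^2)\ge2s'^2-6\big((s-s')^2+d^2\big).\tag{9}$$
Thus $G_0+P$ is convex, where $P(a,d,b)=3(a-b)^2+3d^2$. Also $G_0$ is strongly convex along $(1,0,1)$, so the minimum defining $G$ is attained.

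The function $P$ is constant along $(1,0,1)$. Hence $G+P$ is the infimal convolution of $G_0+P$ with the indicator of a ray. It is therefore convex and has a Lipschitz gradient.

Homogeneity is immediate from the definitions. The function $H$ is smooth away from the origin, so homogeneity bounds its Hessian.

For $\ell>0$, the derivative of $t\mapsto G_0(a-t,d,b-t)$ at zero is $-8b+\ell+a^2/\ell$. For $\ell=0$ it is $-8b$. Consequently,
$$G=G_0\quad\text{whenever }8b\le\ell.\tag{10}$$
Together with the choice of $\chi$, this gives (a).

For (b), the minimizer satisfies $b-t=(a-b)/3$, which gives the stated value. The derivative in $d$ vanishes because $G$ is even in $d$.

For (c), write $H=d(b-a)+R$, and let $C_1\ge1$ bound $\|\nabla^2R\|$. Set $c_0=1/(2C_1)$. For the directions $v,v'$, put $D=(s-s')^2+d^2+d'^2$. The quadratic part of $H$ contributes
$$c_0\big[s(s'-s)+d(d'-d)\big]\ge\tfrac{c_0}2(s'^2-s^2)-D.$$
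Two open sets cover all points except the origin.

- Where $10b>\ell$, we have $R=0$, and $\nabla^2G[v,v]\ge-6D$ by convexity of $G+P$.
- Where $8b<\ell$, (9) and (10) give $\nabla^2G[v,v]\ge2s'^2-6D$, while
$$c_0|\nabla^2R[v,v']|\le\tfrac12(s^2+d^2+s'^2+d'^2)\le\tfrac32s'^2+D.$$

Adding the contributions proves (c) in both cases. ∎

**Proof of Lemma 4.** Take $\mu$ small enough that $\vartheta\le1/10$.

*Part (b).* Let $\xi^\circ$ minimize $W(1,\cdot,\rho)$, and let $q$ be the corresponding sequence. Clipping $q$ to $[0,1]$ cannot increase $W$. So $0\le q_j\le1$, and hence $\|\xi^\circ\|\le1$.

Put $T_j=100m(q_{j-1}-q_j)$. These numbers have mean $100\vartheta$, and stationarity gives $T_j-T_{j+1}=\mu q_j/m$. Hence
$$0\le T_1-T_m\le\mu,\qquad 0\le T_m\le100\vartheta.$$

Set $\hat\xi_k=\rho^{k-1}\xi^\circ$. All $\xi$-components of $\mathcal F(\hat z)$ then vanish. Near $\hat z$, every switch $\chi$ equals $1$. Using Lemma 3(b), for $1<k<N$ we obtain
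$$\mathcal F_{y_k}(\hat z)=\rho^{k-1}\Big(\frac{4\vartheta^2}{3\rho}-\frac{c_0\vartheta}2+\beta\Big),$$
$$\mathcal F_{x_k}(\hat z)=\rho^{k-1}\Big(\frac{4\vartheta^2}{3\rho}-\frac{c_0\vartheta}2+T_1-\frac{T_m}\rho+\alpha\Big).$$
Both vanish for
$$\beta=4\mu-\frac{4\vartheta^2}{3\rho},\qquad \alpha=\beta-T_1+\frac{T_m}\rho.$$
Since $T_m/\rho-T_1\in[-\mu,200\vartheta^2]$, both $\alpha$ and $\beta$ lie in $[\mu,5\mu]$ for small $\mu$.

Choose $\alpha',\beta'$ to cancel the components at node $1$. Only node $N$ remains, and its components are $O(\rho^{N-1})$.

*Part (a).* Each coordinate occurs in a bounded number of terms. The spring terms have Hessians of norm $O(m^2)$ and involve only Player 1. All other terms have Hessians of norm $O(1)$. This gives the smoothness bounds.

For a direction $w=(\dot x,\dot y)$, let $w'=(\dot x,-\dot y)$. Almost everywhere,
$$\langle\nabla\mathcal F\,w,w\rangle=\nabla^2g[w,w]+\nabla^2h[w,w'].\tag{11}$$
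Passing from $w$ to $w'$ exchanges $\dot s_k$ and $\dot d_k$, so Lemma 3(c) applies to each link. Its first term telescopes. Using $\dot s_k=\dot x_k-\dot d_k$, the links contribute at least
$$-\tfrac12(\dot x_1^2+\dot d_1^2)-24\sum_{k<N}(\dot x_k-\dot x_{k+1})^2-64\sum_k\dot d_k^2.$$

By Cauchy–Schwarz along each path of springs, the remaining terms contribute at least
$$\dot x_1^2+100\sum_{k<N}(\dot x_k-\dot x_{k+1})^2+100\sum_k\dot d_k^2+\mu\|w\|^2.$$
So (11) is at least $\mu\|w\|^2$ almost everywhere. Since $\mathcal F$ is Lipschitz, mollification shows that it is $\mu$-strongly monotone. ∎

**Proof of Lemma 5.** Keep the two linear terms unchanged. Split the rest of $g$ and $h$ into:

- links, namely $G-4s_{k+1}^2$ and $c_0H$, as functions of the four coordinates of two nodes;
- individual springs, each involving two consecutive stages;
- quadratic terms within one stage.

Fix a smooth $\zeta$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Replace each such term $\phi(v)$ by
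$$\phi^\tau(v)=\Big(1-\prod_i\zeta(v_i/\tau)\Big)\phi(v).$$
Let $\omega$ satisfy $\omega(0)=\omega'(0)=0$ and $\omega''=\mathbf 1_{[-2\tau,2\tau]}$. Add $\Theta_x\omega$ of every coordinate of Player 1 to $h$, and subtract $\Theta_y\omega$ of every coordinate of Player 2.

Suppose $\nabla\phi$ is $B$-Lipschitz. Both $\phi$ and its gradient vanish at zero. So $\phi^\tau-\phi$ has gradient $O(B\tau)$ and Hessian $O(B)$, and it vanishes outside the cube $\|v\|_\infty\le2\tau$. Its contribution to (11) therefore has magnitude at most
$$O(B)\sum_i\dot v_i^2\,\mathbf 1\{|v_i|\le2\tau\}.$$
We have $B=O(1)$ for terms involving Player 2, and $B=O(m^2)$ for the others. The $\omega$-terms thus compensate for all these changes with $\Theta_y=O(1)$ and $\Theta_x=O(m^2)$. This proves (a). The gradient estimates and $|\omega'|\le2\tau$ prove (b).

For (c), note that $\omega(v)-v^2/2$ vanishes on small coordinates. Any spring or one-stage term that involves a stage $>t$ has all its coordinates in stages $\ge t$, so it also vanishes.

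It remains to consider a link whose later node is in a stage $>t$. If both coordinates of the earlier node have magnitude at most $\tau$, the modified link is zero. Otherwise the earlier node is in a stage $<t$, and
$$\ell\ge\tau/\sqrt2,\qquad |s_{k+1}|<\tau/100\le\ell/20.$$
By Lemma 3(a), the link does not depend on the later node. Neither does its cutoff factor. ∎

**Proof of Theorem 3.** Let $C$ be an absolute constant such that, in the game of Lemma 5, both utilities have block constants at most $Cm^2$, $C$ and $C$, and $\nabla g^\tau$ is $C$-Lipschitz. We also require $\Theta_x\le Cm^2$ and $\Theta_y\le C$. Take
$$\mu=C/\sigma,\qquad m=\lfloor\sqrt{\kappa_1/\sigma}\rfloor\ge1.$$
For large $C_0$, Lemma 4 applies. Dividing the utilities by $\mu$ then gives Assumptions 1–3.

Let $T\le\frac m{8\vartheta}\log(1/\varepsilon)$ be the number of queries. Note that $m/\vartheta=\Omega(\sqrt{\kappa_1\sigma})$.

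*Points with a small tail are inaccurate.* By strong monotonicity and Lemmas 4(b) and 5(b), we can make $\|z^*-\hat z\|$ arbitrarily small by taking first $N$ large and then $\tau$ small. Also $\|\hat z\|^2\le3/(1-\rho^2)$.

Suppose all coordinates of $z$ in stages $\ge T+1$ have magnitude less than $\tau/100$. These include $y_k$ for every $k>\lceil T/m\rceil$. Summing over these coordinates gives, for large $N$ and small $\tau$,
$$\frac{\|z-z^*\|^2}{\|z^*\|^2}\ge\tfrac14\rho^{2\lceil T/m\rceil}\ge\tfrac18e^{-4\vartheta T/m}\ge\tfrac18\sqrt\varepsilon>\varepsilon.\tag{12}$$

*Random embedding.* Let $U,U'$ be independent uniformly random matrices with $n$ rows and orthonormal columns. They have one column for each coordinate of Player 1 and Player 2, respectively. On $\mathbb R^n\times\mathbb R^n$, use the game
$$\tilde g=g^\tau(U^\top x,U'^\top y),\qquad \tilde h=h^\flat(U^\top x,U'^\top y)+\frac{\Theta_x}2\|x\|^2-\frac{\Theta_y}2\|y\|^2.$$
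It is the orthogonal sum of the game of Lemma 5 and an uncoupled quadratic game. So it satisfies the same bounds, and its equilibrium is the image of $z^*$. Restrict each player to the ball of radius $R=2\|z^*\|$ about the starting point $0$. This does not change the equilibrium.

*Each query reveals at most one stage.* Fix the algorithm's random seed. Consider an auxiliary run in which query $t$ is answered after setting the arguments of $g^\tau$ and $h^\flat$ in stages $>t$ to zero. Treat the output as query $T+1$.

In this run, query $t$ depends only on the columns of stages $<t$. Given those columns, each later column is uniform on the unit sphere of a subspace of dimension at least $n-Nm$. Its squared inner product with the query therefore has mean at most $R^2/(n-Nm)$.

Take $n$ large. By Markov's inequality and a union bound, with probability at least $9/10$, every query $t\le T+1$ has inner product of magnitude less than $\tau/100$ with every column of stages $\ge t$.

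These inequalities are strict, so they also hold in a neighborhood of each query. By Lemma 5(c) and induction, the true and auxiliary runs then receive identical answers. By (12), the output is not $\varepsilon$-accurate. Averaging over the seed and fixing a suitable pair $(U,U')$ completes the proof. ∎
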